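\documentclass[journal,draftclsnofoot,onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Arbitrarily Varying Wiretap Channel: Achievability without a Union Bound over State Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the single-letter lower bounds, in the form stated by He and Luo, on the secrecy capacities of an arbitrarily varying wiretap channel with finite alphabets and finitely many states. The criteria are maximal decoding error and strong secrecy. Three cases are covered: random code; stochastic code when the main channel has positive stochastic-code capacity; and stochastic code when the receiver knows the states. All three use one pairwise independent codebook. Markov's inequality bounds its error and Jensen's inequality bounds its leakage. The codebook has a short seed, so the transmitter can send the seed once and use it for many blocks. Typical sequences, coloring lemmas, concentration over codebooks and random code reduction are not needed. It is also shown that restricting the auxiliary alphabet to the size of the input alphabet, which was asserted to suffice, can strictly lower the bounds. A valid alphabet size is provided.
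\end{abstract}

\section{Introduction}

In an arbitrarily varying channel (AVC), each transmitted letter meets a channel selected by an unknown state, and a code has to work for every state sequence. Blackwell, Breiman and Thomasian \cite{BBT} found the capacity of random code, where the transmitter and the receiver share common randomness (CR). Ahlswede \cite{Ahlswede} removed the CR, whenever the capacity without it is positive, by his elimination technique. This technique samples polynomially many codes, controls the sample by a Chernoff bound and a union bound over all state sequences, and sends the index of a code in a prefix.

The arbitrarily varying wiretap channel (AVWC) adds the eavesdropper of \cite{Wyner,CK}. Bjelakovi\'c, Boche and Sommerfeld \cite{BBS} obtained strong secrecy when the eavesdropper has a best channel, and adapted elimination to this model. Wiese, N\"otzel and Boche \cite{WNB} dropped that assumption and proved a multi-letter capacity formula. Goldfeld, Cuff and Permuter \cite{GCP} derived the single-letter lower bound for random code from a soft-covering lemma whose failure probability is doubly exponentially small. He and Luo \cite{HL} used state-dependent typicality and a coloring lemma, and also treated a receiver who knows the states. Recently, Boche, Cai, Chen and Geitz \cite{BCCG} showed that the strong and semantic secrecy capacities of an AVWC agree. In \cite{WNB,GCP,HL}, much of the effort goes into estimates sharp enough to survive a union bound over exponentially many state sequences.

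This paper reproves the secrecy theorems of He and Luo \cite[Theorems 11, 13 and 15]{HL} without such a union bound. Alphabets and state sets are finite, as in \cite{HL}, and there are two models.
\begin{itemize}
\item \emph{States unknown at the receiver (AVWC).} The rate $\max_U[\min_q I(U;Y_q)-\max_s I(U;Z_s)]$, where $q$ runs over mixtures of states, is achieved by random code. It is achieved by stochastic code if the main AVC has positive stochastic-code capacity.
\item \emph{States known at the receiver (AVWC-CSR).} The rate $\max_U[\min_s I(U;Y_s)-\max_s I(U;Z_s)]$ is achieved by stochastic code.
\end{itemize}

The idea is never to select a good codebook. For a fixed state sequence of length $n$, the error and the leakage are exponentially small on average over the codebook, and this needs only pairwise independent codewords. Such a codebook is described by $O(n)$ bits. The transmitter can therefore draw it, announce it, and keep it for polynomially many blocks. The averages then bound the actual performance of a stochastic code.

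The ingredients are known. Decoding with one score obtained from a minimax argument goes back to \cite{BBT}. Pairwise independent affine ensembles, mapped many-to-one onto the code alphabet, appear in Gallager \cite[Section 6.2]{Gallager}; see also \cite{CW}. The Jensen bound on the leakage is that of Hayashi \cite{Hayashi} and Hou and Kramer \cite{HK}. Sending a seed once and reusing it is the seed recycling of Bellare, Tessaro and Vardy \cite{BTV}. The closest constructions are those of Chou \cite{Chou} and of H\"anggi, M\'endez Veiga and Wang \cite{HMW}, who recycle the seed of a hash function against an arbitrarily varying eavesdropper. In \cite{Chou} the main channel is not arbitrarily varying. In \cite{HMW} an error-correcting code for it is taken as given, and the capacity results assume symmetry.

This paper contributes two things. The first is to let the recycled seed generate the entire codebook. One seed then protects against both the varying main channel and the eavesdropper, and the proof needs no earlier coding theorem. The second is a correction. The theorems of \cite{HL} add, without proof, that an auxiliary alphabet with $|\mathcal U|\le|\mathcal X|$ suffices. We prove achievability for every finite $\mathcal U$, which includes that case, but show that the restriction can strictly lower the maximum.

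Section \ref{sec:pre} fixes the notation and the decoding score. Section \ref{sec:main} states the theorems. Section \ref{sec:basic} analyzes one block, and Section \ref{sec:proofs} completes the proofs. Section \ref{sec:disc} compares them with earlier proofs and treats the auxiliary alphabet. Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

All alphabets are finite, logarithms are natural, and $[1:K]=\{1,\dots,K\}$. Let $\mathcal S$ be a finite state set and $\mathcal P(\mathcal S)$ the set of distributions on it. The main AVC $\mathcal W=\{W_s:s\in\mathcal S\}$ consists of transition matrices from $\mathcal X$ to $\mathcal Y$, and the wiretap AVC $\mathcal V=\{V_s:s\in\mathcal S\}$ of transition matrices from $\mathcal X$ to $\mathcal Z$. Put $W_q=\sum_s q(s)W_s$ for $q\in\mathcal P(\mathcal S)$.

Given a random pair $(U,X)$ on $\mathcal U\times\mathcal X$, let $Y_s$, $Y_q$ and $Z_s$ be the results of passing $X$ through $W_s$, $W_q$ and $V_s$. Letters with $P_U(u)=0$ are discarded. The conditional law of $U$ given an output of probability zero is taken to be $P_U$. Define
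\begin{align*}
\Delta(U,X)&=\min_{q\in\mathcal P(\mathcal S)}I(U;Y_q)-\max_{s\in\mathcal S}I(U;Z_s),\\
\Delta^{CSR}(U,X)&=\min_{s\in\mathcal S}I(U;Y_s)-\max_{s\in\mathcal S}I(U;Z_s).
\end{align*}
Both are continuous in $P_{UX}$, because mutual information is continuous and $\mathcal P(\mathcal S)$ is compact.

\subsection{One decoding score for all states}

\begin{lem}\label{lem:score}
If $a<\min_q I(U;Y_q)$, there is a function $g:\mathcal U\times\mathcal Y\to(0,\infty)$ such that
\begin{equation}\label{eq:g}
\sum_u P_U(u)g(u,y)=1\ \text{ for all }y,
\qquad E[\log g(U,Y_s)]>a\ \text{ for all }s.
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\mathcal G$ be the convex set of positive functions with the first property. Let $\mathcal D$ be the set of $v\in\mathbb R^{\mathcal S}$ for which some $g\in\mathcal G$ satisfies $v_s\le E[\log g(U,Y_s)]$ for all $s$. It is convex since $\log$ is concave.

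If the lemma fails, $\mathcal D$ is disjoint from $(a,\infty)^{\mathcal S}$. A separating hyperplane gives $q\ne0$ with $q\cdot v\le q\cdot w$ for all $v\in\mathcal D$ and $w\in(a,\infty)^{\mathcal S}$. Each $w_s$ may be arbitrarily large, so $q\ge0$, and we scale $q$ into $\mathcal P(\mathcal S)$. Letting $w\to(a,\dots,a)$ yields $E[\log g(U,Y_q)]\le a$ for all $g\in\mathcal G$. For
\[
g(u,y)=(1-\eta)\frac{P_{U|Y_q}(u|y)}{P_U(u)}+\eta,\qquad 0<\eta<1,
\]
this implies $I(U;Y_q)+\log(1-\eta)\le a$, which is false for small $\eta$.
\end{IEEEproof}

\section{Communication Models and Main Results}\label{sec:main}

The models and criteria are those of \cite{HL}.

\subsection{AVWC with states unknown at the receiver}

\textbf{The definitions}

Under a state sequence $s^N$, an input $x^N$ produces outputs $Y^N(s^N)$ and $Z^N(s^N)$ with laws $\prod_i W_{s_i}(\cdot|x_i)$ and $\prod_i V_{s_i}(\cdot|x_i)$. The sequence $s^N$ is arbitrary, but does not depend on the randomness of the code or of the channels.

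\begin{defn}
\emph{(Codes)} A random code is a jointly distributed pair of maps $F:\mathcal M\to\mathcal X^N$ and $\Phi:\mathcal Y^N\to\mathcal M$, independent of the message $M$. It is a stochastic code if $\Phi$ is deterministic. Its maximal decoding error is
\[
\lambda=\max_{s^N}\max_{m\in\mathcal M}\Pr\{\Phi(Y^N(s^N))\ne m\mid M=m\},
\]
where the channel input is $F(M)$. The AVC $\mathcal W$ has positive stochastic-code capacity if, for some $r>0$, there are stochastic codes of all large lengths $N$ with $|\mathcal M|\ge e^{Nr}$ and $\lambda\to0$.
\end{defn}

\begin{defn}\label{def:ach}
\emph{(Secure achievability)} A rate $R\ge0$ is achievable by random (resp.\ stochastic) code if, for every $\epsilon>0$ and all large $N$, some code of that class satisfies
\[
\frac1N\log|\mathcal M|>R-\epsilon,\qquad \lambda<\epsilon,\qquad
\max_{s^N}I(M;Z^N(s^N)|\Phi)<\epsilon,
\]
with $M$ uniform on $\mathcal M$. For a stochastic code the conditioning on $\Phi$ is vacuous.
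\end{defn}

\textbf{The lower bounds}

The suprema below run over all pairs $(U,X)$ with $\mathcal U$ finite. They are attained, by Proposition \ref{prop:card}, but the proofs do not use this.

\begin{thm}\label{thm:rc}
\emph{(Random code)} Every $R$ with $0\le R\le\sup\Delta(U,X)$ is achievable by random code over the AVWC $(\mathcal W,\mathcal V)$.
\end{thm}

\begin{thm}\label{thm:sc}
\emph{(Stochastic code)} If $\mathcal W$ has positive stochastic-code capacity, every $R$ with $0\le R\le\sup\Delta(U,X)$ is achievable by stochastic code over the AVWC $(\mathcal W,\mathcal V)$.
\end{thm}

\subsection{AVWC with states known at the receiver}

In the AVWC-CSR the decoder is a map $\mathcal Y^N\times\mathcal S^N\to\mathcal M$ and is given the true state sequence. The definitions are otherwise unchanged.

\begin{thm}\label{thm:csr}
Every $R$ with $0\le R\le\sup\Delta^{CSR}(U,X)$ is achievable by stochastic code, and hence by random code, over the AVWC-CSR $(\mathcal W,\mathcal V)$.
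\end{thm}

\section{Basic Results for a Seeded Codebook}\label{sec:basic}

This section builds the block code used in all three theorems. Fix a pair $(U,X)$ in which every $P_U(u)$ is a positive multiple of $2^{-d}$, for some integer $d\ge1$. Fix also numbers $a,b$ with
\begin{equation}\label{eq:ab}
\max_s I(U;Z_s)<b<a<\min_q I(U;Y_q).
\end{equation}
Take $g$ from Lemma \ref{lem:score} and write $g^n(u^n,y^n)=\prod_i g(u_i,y_i)$. For large $n$, put $L=\lceil e^{nb}\rceil$ and $K=\lfloor e^{na}/L\rfloor$. Then $KL\le e^{na}$ and $\frac1n\log K\to a-b$.

\textbf{The coding scheme}

\begin{itemize}
\item \textbf{Codebook.} Let $\mathbb F$ be the field with $2^{dn}$ elements. The values of $P_U^n$ are multiples of $2^{-dn}$, so some map $\psi:\mathbb F\to\mathcal U^n$ carries the uniform law to $P_U^n$. Since $KL\le e^{na}\le|\mathcal U|^n\le|\mathbb F|$, we can fix distinct $t_{mj}\in\mathbb F$ for $m\in[1:K]$ and $j\in[1:L]$. The \emph{seed} $\Gamma=(A,B)$ is uniform on $\mathbb F^2$, and the codewords are
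\[
U^n_{mj}=\psi(At_{mj}+B).
\]
For $t\ne t'$, the map $(A,B)\mapsto(At+B,At'+B)$ is a bijection of $\mathbb F^2$. Hence the codewords are pairwise independent, each with law $P_U^n$.

\item \textbf{Encoder.} Draw $J$ uniformly from $[1:L]$, with $M$, $J$ and $\Gamma$ independent. Pass $U^n=U^n_{MJ}$ letter by letter through $P_{X|U}$ and transmit the result.

\item \textbf{Decoder.} Find the first pair $(m,j)$ that maximizes $g^n(U^n_{mj},y^n)$, and output $\phi_\Gamma(y^n)=m$.
\end{itemize}

\begin{lem}\label{lem:block}
There are $\rho\in(0,1]$ and $\theta<1$, not depending on $n$, such that for every $s^n$, every $m$ and every distribution of $M$,
\[
\Pr\{\phi_\Gamma(Y^n(s^n))\ne m\mid M=m\}\le\theta^n,
\qquad I(M;Z^n(s^n)|\Gamma)\le\theta^n/\rho.
\]
\end{lem}

\textbf{Proof of Lemma \ref{lem:block}.} Step 1 chooses the constants and computes two means. Step 2 bounds the error, and Step 3 bounds the leakage.

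\textbf{Step 1.} Let $h_s(u,z)=P_{U|Z_s}(u|z)/P_U(u)$. Then
\[
\sum_uP_U(u)h_s(u,z)=1,\qquad P_{Z_s|U}(z|u)=h_s(u,z)P_{Z_s}(z),\qquad E[\log h_s(U,Z_s)]<b.
\]
Choose $\rho\in(0,1]$ and $\theta<1$ such that, for all $s\in\mathcal S$,
\begin{equation}\label{eq:theta}
E\Big[\Big(\frac{e^a}{g(U,Y_s)}\Big)^{\rho}\Big]\le\theta,
\qquad
E\Big[\Big(\frac{h_s(U,Z_s)}{e^b}\Big)^{\rho}\Big]\le\theta.
\end{equation}
This is possible because each of these finitely many functions of $\rho$ equals $1$ at $\rho=0$ and has a negative derivative there.

Fix $s^n$, drop it from the notation, and put $h^n(u^n,z^n)=\prod_i h_{s_i}(u_i,z_i)$. Condition on $(M,J)=(m,j)$. The $n$ letter pairs of $(U^n,Y^n)$ are independent, and the $i$th is distributed as $(U,Y_{s_i})$. The output depends on the seed only through $U^n$. So, by pairwise independence, each other codeword is independent of $(U^n,Y^n)$ and has law $P_U^n$. The same statements hold with $Z$ in place of $Y$. The normalizations of $g$ and $h_s$ now give, for $(m',j')\ne(m,j)$,
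\begin{equation}\label{eq:one}
E[g^n(U^n_{m'j'},Y^n)\mid U^n,Y^n]=1,
\qquad
E[h^n(U^n_{m'j'},Z^n)\mid U^n,Z^n]=1.
\end{equation}

\textbf{Step 2.} An error requires one of the other $KL-1<e^{na}$ codewords to score at least $g^n(U^n,Y^n)$. Apply Markov's inequality to each of them, given $(U^n,Y^n)$, using \eqref{eq:one}. The error probability is then at most
\[
E\Big[\min\Big\{1,\frac{e^{na}}{g^n(U^n,Y^n)}\Big\}\Big]
\le E\Big[\Big(\frac{e^{na}}{g^n(U^n,Y^n)}\Big)^{\rho}\Big]
=\prod_{i=1}^nE\Big[\Big(\frac{e^a}{g(U,Y_{s_i})}\Big)^{\rho}\Big]\le\theta^n.
\]
This holds for each $j$, which proves the first claim.

\textbf{Step 3.} Remove the conditioning on $(M,J)$. The law of $Z^n$ is $Q=\prod_iP_{Z_{s_i}}$, and its law given $(M,\Gamma)$ is $Q(z^n)\cdot\frac1L\sum_{j}h^n(U^n_{Mj},z^n)$. Therefore
\begin{align*}
I(M;Z^n|\Gamma)\le I(M,\Gamma;Z^n)
&=E\Big[\log\Big(\frac1L\sum_{j=1}^Lh^n(U^n_{Mj},Z^n)\Big)\Big]\\
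&\overset{(a)}{\le}E\Big[\log\Big(1+\frac{h^n(U^n,Z^n)}{L}\Big)\Big]\\
&\overset{(b)}{\le}\frac1\rho\prod_{i=1}^nE\Big[\Big(\frac{h_{s_i}(U,Z_{s_i})}{e^b}\Big)^{\rho}\Big]\le\frac{\theta^n}{\rho}.
\end{align*}
Here (a) is Jensen's inequality given $(M,J,U^n,Z^n)$, since each of the $L-1$ terms with $j\ne J$ has conditional mean $1$ by \eqref{eq:one}. Inequality (b) uses $L\ge e^{nb}$ and $\rho\log(1+x)\le\log(1+x^\rho)\le x^\rho$ for $x\ge0$. \hfill$\blacksquare$

\section{Proofs of the Main Theorems}\label{sec:proofs}

A code with one message achieves $R=0$. We therefore assume $R>0$ and, without loss of generality, $\epsilon<R$.

\subsection{Proof of Theorem \ref{thm:rc}}\label{sec:rc}

Choose $(U,X)$ with $\Delta(U,X)>R-\epsilon$. By continuity, we may perturb $P_U$ so that its values are positive multiples of some $2^{-d}$ while this inequality persists. Choose $a,b$ satisfying \eqref{eq:ab} and $a-b>R-\epsilon$.

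Use the scheme of Section \ref{sec:basic} with $n=N$ and $\Phi=\phi_\Gamma$. Its rate tends to $a-b$, and $\lambda\le\theta^N$ by Lemma \ref{lem:block}. As $\Phi$ is a function of $\Gamma$, which is independent of $M$, every state sequence satisfies
\[
I(M;Z^N|\Phi)\le I(M;Z^N,\Gamma)=I(M;Z^N|\Gamma)\le\theta^N/\rho.
\]
Thus Definition \ref{def:ach} is met for all large $N$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:sc}}\label{sec:sc}

Since $e^{rk^2}\ge2^k$ for large $k$, positive capacity implies the following property, and nothing else about the capacity will be used.
\begin{quote}
(P) For all large $k$, there is a stochastic code over $\mathcal W$ with $2^k$ messages, length $k^2$ and maximal error $\delta_k$, where $\delta_k\to0$.
\end{quote}

Keep $(U,X)$, $d$, $a$ and $b$ from Subsection \ref{sec:rc}. Given $N$, set
\[
n=\lfloor N^{1/3}\rfloor,\qquad k=2dn,\qquad T=\lfloor(N-k^2)/n\rfloor.
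\]
Then the seed of the length-$n$ scheme has $k$ bits, $nT/N\to1$ and $T\theta^n\to0$.

\textbf{The code.} A message is $M=(M_1,\dots,M_T)\in[1:K]^T$. The transmitter draws $\Gamma$ privately and sends it with the code in (P). It then sends $M_1,\dots,M_T$ in $T$ blocks by the scheme of Section \ref{sec:basic}. All blocks use the same $\Gamma$, and the remaining randomness of the encoder is fresh in each block. A fixed letter fills any unused positions. The receiver decodes an estimate $\hat\Gamma$ from the prefix and applies $\phi_{\hat\Gamma}$ to each block. This decoder is deterministic, and the rate $\frac TN\log K$ tends to $a-b$.

Fix $s^N$, and let $Y_{(\ell)}$ and $Z_{(\ell)}$ be the outputs in block $\ell$.

\textbf{Reliability.} An error implies that $\hat\Gamma\ne\Gamma$ or that $\phi_\Gamma(Y_{(\ell)})\ne M_\ell$ for some $\ell$. By (P) and Lemma \ref{lem:block}, every message has error probability at most $\delta_k+T\theta^n$.

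\textbf{Secrecy.} Since $M$ is independent of $\Gamma$, we have $I(M;Z^N)\le I(M;Z^N|\Gamma)$. Given $\Gamma$, the outputs in the prefix and the filled positions are independent of $(M,Z_{(1)},\dots,Z_{(T)})$. Given $(M,\Gamma)$, the $Z_{(\ell)}$ are independent, and the law of $Z_{(\ell)}$ depends only on $(M_\ell,\Gamma)$. Hence
\begin{align*}
I(M;Z^N|\Gamma)&=H(Z_{(1)},\dots,Z_{(T)}|\Gamma)-\sum_{\ell=1}^TH(Z_{(\ell)}|M_\ell,\Gamma)\\
&\le\sum_{\ell=1}^TI(M_\ell;Z_{(\ell)}|\Gamma)\le T\theta^n/\rho.
\end{align*}
The two bounds do not depend on $s^N$, and both tend to $0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:csr}}

We use the standard device of counting the state as part of the output. Let $\tilde W_s(y,s'|x)=W_s(y|x)\mathbf 1\{s'=s\}$. A code for the AVWC $(\tilde{\mathcal W},\mathcal V)$ is exactly a code for the AVWC-CSR $(\mathcal W,\mathcal V)$. The state component of the output $\tilde Y_q$ has law $q$ and is independent of $U$, so
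\[
I(U;\tilde Y_q)=\sum_sq(s)I(U;Y_s).
\]
Thus $\Delta$ for $(\tilde{\mathcal W},\mathcal V)$ equals $\Delta^{CSR}$ for $(\mathcal W,\mathcal V)$. By Subsection \ref{sec:sc}, it remains to verify (P) for $\tilde{\mathcal W}$.

Since $R>0$, no $W_s$ has all its rows equal. Fix an input distribution $p_0$. For each $s$, the equation $pW_s=p_0W_s$ then cuts out a lower-dimensional subset of the simplex of input distributions. Finitely many such subsets cannot cover the simplex, so some $p_1$ has $p_1W_s\ne p_0W_s$ for all $s$. By the Cauchy--Schwarz inequality,
\[
\beta=\max_s\sum_y\sqrt{(p_0W_s)(y)\,(p_1W_s)(y)}<1.
\]
Send a bit $c$ as $k$ independent letters drawn from $p_c$. The receiver knows the states, and hence the two possible product laws $P_0,P_1$ of the output. It picks the likelier one. For either bit, its error probability is at most
\[
\sum_{y^k}\min\{P_0(y^k),P_1(y^k)\}\le\sum_{y^k}\sqrt{P_0(y^k)P_1(y^k)}\le\beta^k.
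\]
Sending $k$ bits in turn gives (P) with $\delta_k\le k\beta^k$. \hfill$\blacksquare$

\section{Discussions and Implications}\label{sec:disc}

\subsection{Comparison with earlier proofs}

Table \ref{tab} lists the steps that have been replaced. Beyond the basic rules for entropy and elementary inequalities, the proofs above use only the separation of convex sets in $\mathbb R^{\mathcal S}$ and the existence of finite fields. The number $|\mathcal S|^N$ never enters, because the $2|\mathcal S|$ single-letter inequalities \eqref{eq:theta} multiply along any state sequence.

\begin{table}[ht]
\centering
\caption{Tools in Earlier Proofs and Their Replacements}\label{tab}
\begin{tabular}{|p{2.6cm}|p{7cm}|p{4.6cm}|}
\hline
TASK & EARLIER PROOFS & THIS PAPER\\ \hline
Reliability & Random-code theorem for the AVC, or its method of proof \cite{HL,GCP}; compound coding and robustification \cite{WNB} & Lemma \ref{lem:score} and Markov's inequality\\ \hline
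Secrecy & Typical sets and doubly exponential concentration \cite{WNB,GCP,HL}; coloring and equipartition lemmas \cite{HL} & Jensen's inequality\\ \hline
Removing the CR & Sampling of codes, Chernoff bound and union bound over state sequences, then a prefix \cite{Ahlswede,BBS,HL} & A prefix carrying the seed\\ \hline
States at the receiver & A separate coding theorem for the main channel, with an iteratively built decoder \cite{HL} & The same code and a binary hypothesis test\\ \hline
\end{tabular}
\end{table}

\begin{rem}
The uniformity of $M$ was never used. The same codes therefore have vanishing leakage for every message distribution, which is semantic secrecy in the sense of \cite{BTV}.
\end{rem}

\begin{rem}
For random code, the concentration arguments in \cite{WNB,GCP,HL} also make the leakage small for each realization of the CR. The theorems of \cite{HL} require only the average in Definition \ref{def:ach}, and only that is proved here. For stochastic code there is no CR, so the distinction disappears.
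\end{rem}

\subsection{The size of the auxiliary alphabet}

The assertion in \cite{HL} that $|\mathcal U|\le|\mathcal X|$ suffices can be read in two ways. If it only limits the range of the maximization, the resulting rates are covered by Theorems \ref{thm:rc}--\ref{thm:csr}. If it means that this limit leaves the maximum unchanged, it is false.

\begin{prop}\label{prop:counter}
There is an AVWC with $|\mathcal X|=6$ and $|\mathcal S|=11$ for which $\Delta=\Delta^{CSR}$ and
\[
\max_{|\mathcal U|\le8}\Delta(U,X)<\max_{|\mathcal U|\le9}\Delta(U,X).
\]
\end{prop}

The following bound can take its place.

\begin{prop}\label{prop:card}
For every AVWC with finite alphabets and state set, the suprema of $\Delta$ and $\Delta^{CSR}$ are attained with $|\mathcal U|\le|\mathcal X|+|\mathcal Y|+2|\mathcal S|$.
\end{prop}

The two propositions are proved in Appendices \ref{app:counter} and \ref{app:card}. Neither is needed for the main theorems.

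\section{Conclusion}\label{sec:conc}

The single-letter lower bounds for the finite AVWC and AVWC-CSR follow from two estimates in expectation for a pairwise independent codebook. If the seed is shared in advance, this codebook is the required random code. If the main AVC has positive stochastic-code capacity, or the receiver knows the states, sending the seed once and reusing it gives the required stochastic code. The rates are the known ones, with a corrected bound on the auxiliary alphabet. No converse is claimed.

\appendices

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

Let $\mathcal X=\{1,2\}\times\{1,2,3\}$ and write $X=(C,D)$. The states are the two indices $i\in\{1,2\}$ and the nine pairs $v=(v_1,v_2)\in\{1,2,3\}^2$. Attach to them the functions
\[
f_i(X)=D\cdot\mathbf 1\{C=i\},\qquad f_v(X)=\mathbf 1\{D=v_C\},
\]
and the positive constants $c_i=\frac12\log3$ and $c_v=H_b(\frac13)-\frac49\log2$, where $H_b$ is the binary entropy. Put
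\[
\mu(U,X)=\min_s I(U;f_s(X))/c_s.
\]

\textbf{Step 1.} We show that if $U$ is independent of $C$ and $\mu\ge1$, then $|\mathcal U|\ge9$.

Since $f_i(X)$ determines $C$,
\[
I(U;f_i(X))=\Pr\{C=i\}\,I(U;D|C=i)\le\Pr\{C=i\}\log3.
\]
For both values to reach $\frac12\log3$, the variable $C$ must be uniform and $I(U;D|C=i)=\log3$ for $i=1,2$. Hence $D=\xi_C(U)$ for functions $\xi_1,\xi_2$ with each $\xi_i(U)$ uniform on $\{1,2,3\}$.

Let $\pi_v=\Pr\{(\xi_1(U),\xi_2(U))=v\}$. The bit $f_v(X)$ has mean $\frac13$. Given $U$, it is a fair bit if exactly one of the equations $\xi_1(U)=v_1$ and $\xi_2(U)=v_2$ holds, and it is constant otherwise. Thus
\[
I(U;f_v(X))=H_b(\tfrac13)-(\tfrac23-2\pi_v)\log2.
\]
This is at least $c_v$ only if $\pi_v\ge\frac19$. All nine pairs therefore occur, and $|\mathcal U|\ge9$.

The same formulas give $\mu=1$ when $U=(U_1,U_2)$ is uniform on $\{1,2,3\}^2$, $C$ is uniform and independent of $U$, and $D=U_C$. Call this pair $(U^*,X^*)$.

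\textbf{Step 2.} Let $0<\eta\le\min_sc_s$. In every state the eavesdropper receives $C$. In state $s$ the main channel outputs $(s,f_s(X))$ with probability $\eta/c_s$, and $(s,\text{erasure})$ otherwise. The output reveals the state, so
\[
\Delta(U,X)=\Delta^{CSR}(U,X)=\eta\,\mu(U,X)-I(U;C).
\]
In particular, $\Delta(U^*,X^*)=\eta$.

Suppose that, along a sequence $\eta\to0$, some pairs with $\mathcal U\subseteq[1:8]$ satisfy $\Delta\ge\eta$. These pairs have $\mu\ge1$ and $I(U;C)\le\eta(\mu-1)\to0$, since $\mu$ is bounded. A limit point of their distributions has $\mu\ge1$, $I(U;C)=0$ and $|\mathcal U|\le8$, contradicting Step 1. So for every sufficiently small $\eta$, the maximum of $\Delta$ over $|\mathcal U|\le8$, which exists by compactness, is less than $\eta$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:card}}\label{app:card}

Put $\kappa=|\mathcal X|+|\mathcal Y|+2|\mathcal S|$. Take any $(U,X)$, any $a<\min_qI(U;Y_q)$, and $g$ from Lemma \ref{lem:score}. With $g$ and $P_{X|U}$ held fixed, the $\kappa$ quantities
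\[
P_X(x),\qquad\sum_uP_U(u)g(u,y),\qquad E[\log g(U,Y_s)],\qquad H(Z_s|U)
\]
are linear in the vector $P_U$. By Carath\'eodory's theorem for cones, a nonnegative combination of vectors in $\mathbb R^\kappa$ is a nonnegative combination of at most $\kappa$ of them. Hence some $P'\ge0$ with at most $\kappa$ nonzero entries gives the same $\kappa$ values. It sums to $1$ because $P_X$ does.

Let primes denote the variables generated by $P'$ and $P_{X|U}$. Then $I(U';Z'_s)=I(U;Z_s)$ for all $s$. For each $y$, the function $u\mapsto P'(u)g(u,y)$ is a distribution. Nonnegativity of relative entropy therefore gives
\[
I(U';Y'_q)\ge E[\log g(U',Y'_q)]=\sum_sq(s)E[\log g(U,Y_s)]>a
\]
for all $q$. Since $a$ may be arbitrarily close to $\min_qI(U;Y_q)$, restricting to $|\mathcal U|\le\kappa$ does not change $\sup\Delta$.

For $\Delta^{CSR}$, preserve instead the $|\mathcal X|+2|\mathcal S|$ quantities $P_X(x)$, $H(Y_s|U)$ and $H(Z_s|U)$, which determine it. In both cases the restricted supremum is attained, by continuity and compactness. \hfill$\blacksquare$

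\begin{thebibliography}{99}

\bibitem{BBT} D. Blackwell, L. Breiman, and A. J. Thomasian, ``The capacities of certain channel classes under random coding,'' \emph{Ann. Math. Statist.}, vol. 31, pp. 558--567, 1960.

\bibitem{Ahlswede} R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol. 44, pp. 159--175, 1978.

\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, pp. 1355--1387, 1975.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, pp. 339--348, 1978.

\bibitem{BBS} I. Bjelakovi\'c, H. Boche, and J. Sommerfeld, ``Capacity results for arbitrarily varying wiretap channels,'' in \emph{Information Theory, Combinatorics, and Search Theory}. Springer, 2013. arXiv:1209.5213.

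\bibitem{WNB} M. Wiese, J. N\"otzel, and H. Boche, ``A channel under simultaneous jamming and eavesdropping attack---correlated random coding capacities under strong secrecy criteria,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016. arXiv:1410.8078.

\bibitem{GCP} Z. Goldfeld, P. Cuff, and H. H. Permuter, ``Arbitrarily varying wiretap channels with type constrained states,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016. arXiv:1601.03660.

\bibitem{HL} D. He and Y. Luo, ``Arbitrarily varying wiretap channel with state sequence known or unknown at the receiver,'' arXiv:1712.00764, 2017.

\bibitem{BCCG} H. Boche, N. Cai, Y. Chen, and M. Geitz, ``Cryptographic and information-theoretic security capacities for general arbitrarily varying wiretap channels,'' arXiv:2605.06751, 2026.

\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{CW} J. L. Carter and M. N. Wegman, ``Universal classes of hash functions,'' \emph{J. Comput. Syst. Sci.}, vol. 18, pp. 143--154, 1979.

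\bibitem{Hayashi} M. Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, pp. 3989--4001, 2011.

\bibitem{HK} J. Hou and G. Kramer, ``Informational divergence approximations to product distributions,'' arXiv:1302.0215, 2013.

\bibitem{BTV} M. Bellare, S. Tessaro, and A. Vardy, ``Semantic security for the wiretap channel,'' in \emph{Advances in Cryptology -- CRYPTO 2012}, pp. 294--311.

\bibitem{Chou} R. A. Chou, ``Explicit wiretap channel codes via source coding, universal hashing, and distribution approximation, when the channels' statistics are uncertain,'' arXiv:2002.01924, 2020.

\bibitem{HMW} E. H\"anggi, I. M\'endez Veiga, and L. Wang, ``Security for adversarial wiretap channels,'' arXiv:2404.01760, 2024.

\end{thebibliography}

\end{document}
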